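# Queue Length Violation Probability with Channel Lookahead: A Sharp Threshold at Shearer's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fading link with enough diversity can have zero queue length violation probability at finite average power. We ask how much of this diversity a short preview of the channel can replace. Suppose that arrivals are constant, the power gains are i.i.d. with a density of order $x^{m-1}$ near zero, and the transmitter knows the current gain and the next $d\ge1$ gains exactly. We prove that a finite buffer can have zero violation probability at finite average power if and only if $m>d^d/(d+1)^{d+1}$, which is Shearer's threshold in the Lovász local lemma. Above this threshold, every budget greater than the water-filling power suffices. At and below it, the optimal queue length tail for such budgets is doubly exponential, and we determine its logarithm up to constant factors. For each fixed buffer size, an independence polynomial gives the exact threshold and the high-power decay exponent. These results extend to higher moments of the power and to individually observed branches that persist for several slots. For stationary Rayleigh fading whose entire past is known, we determine the zero-violation threshold for every Doppler spectrum.

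## I. Introduction

Low-latency wireless services are specified by how rarely the backlog may exceed a threshold. On a fading link, this probability is governed by runs of deep fades, during which the transmitter must either spend a great deal of power or let its queue grow. The strongest guarantee is that the threshold is never exceeded, so it is important to know which links can offer it with finite average power.

Several forms of this tradeoff are well understood. Water-filling is optimal without a delay constraint [1], and its power can be approached with a large buffer [2]. If all gains in a group of slots are known in advance, power control can remove outage when the group has enough total diversity [3]. Dynamic programs for deadlines with causal channel state information (CSI) were given in [4], [5]. Li, Chen, and Letaief [6] classified i.i.d. channels with causal CSI by the queue length tail attainable at finite average power. The violation probability is zero in their Scenario 1, exponential in Scenario 2, and has an exponent of arbitrary decay rate in Scenario 3. They gave sufficient conditions for each scenario and observed that diversity leads to Scenario 1. Methods for evaluating the tail of a given policy followed in [7].

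Between causal and noncausal CSI lies a preview window that slides forward in time. The closest work on this case is by Nguyen, Letzepis, Guillén i Fàbregas, and Rasmussen [8], who studied outage exponents in Rayleigh block fading with predictive CSI. They made the power inversely proportional to the probability of the observed history, an idea also used in [9], [10], and reduced the exponent to a linear program. With perfect prediction their exponent is infinite, and they noted that one predicted block gives a single-antenna Rayleigh link a positive delay-limited capacity. More generally, applying noncausal power control to the $d+1$ visible slots, each of diversity order $m$, gives the sufficient condition $(d+1)m>1$. To our knowledge, it has not been asked whether a sliding window is worth more than the slots it contains.

In this paper, we show that it is, and we find its exact worth. For constant arrivals, i.i.d. gains, and an exact preview of $d\ge1$ slots, Scenario 1 holds if and only if

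$$
\Big(1+\frac1d\Big)^{d}\,(d+1)\,m>1 .
$$

The extra factor lies in $[2,e)$. For this purpose, a one-slot preview is therefore worth four independent branches rather than two. Related effects appear with causal CSI. If a Nakagami-$m$ gain is the sum of two observed i.i.d. branches, one of which is replaced in each slot, then Scenario 1 holds exactly when $m>1/2$. Independent slots require $m>1$.

These thresholds come from a result on a single packet. Associate with each independent branch the interval from its disclosure to its last possible use. Theorem 1 shows that the packet can always meet its deadline at finite expected cost exactly when the diversity orders lie outside the closure of Shearer's region [11], [12] for the resulting interval graph. Theorem 2 transfers this to every fixed buffer size. Theorem 3 gives the optimal tail at any budget above the water-filling power. Theorem 4 treats correlated Rayleigh fading with a known past.

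We borrow the power allocation principle of [8]–[10]. The constant $k^k/(k+1)^{k+1}$ is known from dependent percolation [11], [13], [14], and Lemma 1 is essentially Stanley's determinant identity [15]. Our contribution is their connection to power control, together with the policies and matching converses. Optimal stopping with a window has also been studied for a different objective, the competitive ratio in reward maximization [16].

We write $\mathbb E\{Y;F\}$ for the expectation of $Y$ times the indicator $\mathbb I\{F\}$, and $x^+=\max\{x,0\}$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-one vector. The constant $C$ may change from line to line.

## II. System Model

We use the link of [6], with two additions: the transmitter may see future gains, and a branch of the channel may last for several slots.

### A. Physical Layer

Let $\xi_i>0$, $i\in\mathbb Z$, be branch power gains. Except in Section III-D, they are i.i.d. with a density $f$ satisfying

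$$
c_1x^{\mu-1}\le f(x)\le c_2x^{\mu-1},\qquad 0<x\le1, \tag{1}
$$

for some $\mu,c_1,c_2>0$. For an integer $L\ge1$, the channel power gain in slot $t$ is

$$
g[t]=\xi_t+\xi_{t+1}+\dots+\xi_{t+L-1}. \tag{2}
$$

Its diversity order is $m=L\mu$. Gamma branches of shape $m/L$ give Nakagami-$m$ fading in every slot.

In slot $t$, the transmitter knows the individual branches of all slots up to $t+d$, where $d\ge0$. Equivalently, it knows $\xi_i$ for $i\le t+k$, where

$$
k=L-1+d
$$

is called the *lookahead*. The case $L=1$ is i.i.d. fading with a $d$-slot preview. The case $d=0$ has causal CSI and describes, for example, $L$ combined antennas that advance by one spacing per slot. The model of [6] is $k=0$.

With the noise power and the time-bandwidth product normalized to one, sending $s[t]$ nats requires the power

$$
P[t]=\frac{e^{s[t]}-1}{g[t]} .
$$

### B. Network Layer

A packet of $A>0$ nats arrives in each slot and may be split arbitrarily. The queue length satisfies $q[1]=0$ and

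$$
q[t+1]=q[t]+A-s[t],\qquad 0\le s[t]\le q[t]+A .
$$

A policy chooses $s[t]$ from the time, all available CSI, and an independent random seed. For a fixed $\alpha\ge1$, define

$$
P_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{P[t]^\alpha\},\qquad
\varepsilon(q_{\rm th})=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{q[t]>q_{\rm th}\}.
$$

The usual average power is $\alpha=1$, and larger $\alpha$ penalizes power peaks. Our thresholds are expressed in terms of

$$
p=\mu/\alpha .
$$

Let $\varepsilon^*(q_{\rm th},\bar P)$ be the infimum of $\varepsilon(q_{\rm th})$ over policies with $P_{\rm avg}\le\bar P$. The system belongs to *Scenario 1* if some policy has $P_{\rm avg}<\infty$ and $\varepsilon(q_{\rm th})=0$ for some finite $q_{\rm th}$. Finally, with $g=g[1]$, let

$$
P_0=\inf\Big\{\mathbb E\big\{(e^{\psi(g)}-1)^\alpha g^{-\alpha}\big\}:\ \psi\ge0,\ \mathbb E\{\psi(g)\}\ge A\Big\}.
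$$

For $\alpha=1$, this is the water-filling power for the rate $A$ [1].

## III. Tail Distribution Analysis with Channel Lookahead

We first solve a deadline problem for one packet. We then apply it to a fixed buffer, to the whole tail, and to correlated Rayleigh fading.

### A. Transmission of a Single Packet

This subsection allows a more general channel. There are $n$ slots and $N$ independent branches. Branch $i$ satisfies Eq. (1) with its own exponent $\mu_i$, and we put $p_i=\mu_i/\alpha$ and $\mathbf p=(p_1,\dots,p_N)^{\mathsf T}$. It is disclosed in slot $a_i$ and is active in a set $J_i$ of slots, where $b_i\in J_i\subseteq[a_i,b_i]\subseteq[1,n]$. Each slot has between $1$ and $L$ active branches, and $g[t]$ is their sum.

A *rule* is a stopping time $\tau\in\{1,\dots,n,\infty\}$. It may use the branches disclosed so far and any side information independent of $(\xi_1,\dots,\xi_N)$. It *fails* if $\tau=\infty$, and its *cost* is $\mathbb E\{g[\tau]^{-\alpha};\tau<\infty\}$. Let $\phi(K)$ be the infimum of the failure probability over rules of cost at most $K$.

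Let $G$ be the graph joining two distinct branches when their intervals $[a_i,b_i]$ intersect. Define

$$
Z_G(z)=\sum_{\mathcal S\text{ independent in }G}\ \prod_{i\in\mathcal S}(-zp_i),
\qquad M_{ij}=p_j\,\mathbb I\{a_j\le b_i\},
$$

and let $\rho$ be the spectral radius of $M$.

**Lemma 1.** We have $\det(I-zM)=Z_G(z)$, and $1/\rho$ is the smallest positive zero of $Z_G$. If $\rho<1$, then

$$
\mathbf p^{\mathsf T}(I-M)^{-1}\mathbf 1=\frac1{Z_G(1)}-1. \tag{3}
$$

*Proof:* The matrix $U=\mathbf 1\mathbf p^{\mathsf T}-M$ has entries $p_j\mathbb I\{b_i<a_j\}$, so it is nilpotent. An independent set is a family of disjoint intervals, which has a unique left-to-right order. Hence $\mathbf p^{\mathsf T}U^{r-1}\mathbf 1$ is the sum of $\prod_{i\in\mathcal S}p_i$ over independent sets of size $r$. The rank-one determinant formula gives

$$
\det(I-zM)=\det(I+zU-z\mathbf 1\mathbf p^{\mathsf T})=1-z\mathbf p^{\mathsf T}(I+zU)^{-1}\mathbf 1=Z_G(z).
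$$

By the Perron–Frobenius theorem, $\rho>0$ is an eigenvalue of $M$, which identifies the smallest positive zero. Finally,

$$
1=\det(I-M+\mathbf 1\mathbf p^{\mathsf T})=Z_G(1)\big(1+\mathbf p^{\mathsf T}(I-M)^{-1}\mathbf 1\big).\qquad\blacksquare
$$

Thus $\rho<1$ means that $Z_G$ is positive on $[0,1]$. This is Shearer's condition for events with probabilities $p_i$ and dependency graph $G$ [12]. The local lemma itself is not used below.

Define the *fade depth* $X_i=\alpha\big(\ln(1/\xi_i)\big)^+$. By Eq. (1), its density on $(0,\infty)$ lies between two positive multiples of $e^{-p_ix}$. In particular, for some $c\in(0,1]$,

$$
\Pr\{X_i\ge x\}\le Ce^{-p_ix}\ \ (x\in\mathbb R),\qquad
\Pr\{x\le X_i<x+1\}\ge ce^{-p_ix}\ \ (x>0). \tag{4}
$$

The next lemma bounds the cost of stopping along a prescribed profile of fades.

**Lemma 2.** Let $x\in(0,\infty)^N$. Let $B_t$ be the event that $x_j\le X_j<x_j+1$ for all $j$ with $a_j\le t$, let $\nu_t$ be the number of these $j$, and put $B=B_n$. Then $\Pr\{B\}\ge c^Ne^{-\mathbf p^{\mathsf T}x}$, and every rule satisfies

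$$
\mathbb E\{g[t]^{-\alpha};\tau=t,B_t\}\ \ge\ L^{-\alpha}c^{\nu_t}\exp\Big(\min_{i:\,t\in J_i}(x-Mx)_i\Big)\Pr\{\tau=t\mid B\}. \tag{5}
$$

*Proof:* The first bound follows from Eq. (4). The events $\{\tau=t\}$ and $B_t$ do not involve undisclosed branches, so $\Pr\{\tau=t\mid B\}=\Pr\{\tau=t\mid B_t\}$. Among the branches active in slot $t$, let $i$ have the smallest $x_i$. On $B_t$ we have $g[t]^{-\alpha}\ge L^{-\alpha}e^{x_i}$. Since $t\le b_i$, Eq. (4) gives $\Pr\{B_t\}\ge c^{\nu_t}e^{-(Mx)_i}$. Multiplying proves Eq. (5). $\blacksquare$

**Theorem 1.** In the single-packet problem, the following hold.

- (a) If $\rho>1$, some rule of finite cost never fails.
- (b) If $\rho<1$, then $\phi(K)=\Theta\big(K^{1-1/Z_G(1)}\big)$ as $K\to\infty$.
- (c) If $\rho=1$ and $G$ is connected, then $-\ln\phi(K)=\Theta(K)$ as $K\to\infty$.
- (d) If $\rho\le1$, then $\phi(K)>0$ for every finite $K$.

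Parts (a)–(c) are achieved without side information.

*Proof:* Each of our rules tests in slot $b_i$ whether branch $i$ is *acceptable*, using only the branches with $a_j\le b_i$. It stops at the first successful test. Since $g[b_i]^{-\alpha}\le e^{X_i}$, its cost is at most

$$
\sum_{i=1}^N\mathbb E\{e^{X_i};\ i\text{ is acceptable}\}. \tag{6}
$$

In the converses, we write $c_0=L^{-\alpha}c^N$.

*Part (a).* Call $i$ acceptable if

$$
X_i\le (MX)_i/\rho. \tag{7}
$$

Let $y\ge0$ be a nonzero left eigenvector of $M$ for $\rho$. Then $y^{\mathsf T}(X-MX/\rho)=0$, so Eq. (7) holds for some $i$ in every realization. The cost is at most $N\prod_j\mathbb E\{e^{p_jX_j/\rho}\}$, which is finite by Eq. (4).

*Part (b).* Let $v=(I-M)^{-1}\mathbf 1\ge\mathbf 1$ and $x=Rv$ with $R>0$, so that $x-Mx=R\mathbf 1$. Put $u_j=(x_j-X_j)^+$, and fix $\gamma>1$ with $\gamma\rho<1$. Call $i$ acceptable if $u_i>\gamma(Mu)_i$.

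If no branch is acceptable, then $0\le u\le\gamma Mu$, and iteration gives $u=0$. The failure probability is therefore at most $\Pr\{X\ge x\}\le Ce^{-R\mathbf p^{\mathsf T}v}$. If $i$ is acceptable, then $u_i>0$ and $X_i=x_i-u_i\le x_i-\gamma(Mu)_i$. Since $\gamma>1$,

$$
\mathbb E\{e^{-\gamma p_ju_j}\}\le\sum_{l\ge0}e^{-\gamma p_jl}\Pr\{X_j\ge x_j-l-1\}\le Ce^{-p_jx_j}.
$$

By independence, each term of Eq. (6) is at most $Ce^{(x-Mx)_i}=Ce^R$. Taking $e^R$ proportional to $K$ and using Eq. (3) proves the upper bound.

For any rule of cost at most $K$, summing Eq. (5) over $t$ gives $K\ge c_0e^R\Pr\{\tau<\infty\mid B\}$. Choose $e^R=2K/c_0$. The failure probability is then at least $\frac12\Pr\{B\}\ge\frac12c^Ne^{-R\mathbf p^{\mathsf T}v}$, which proves the lower bound.

*Part (c).* Connectedness makes $M$ irreducible. Thus the eigenvalue $1$ is simple and has positive left and right eigenvectors $y$ and $v$. Scale $v$ so that $v\ge\mathbf 1$.

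For the converse, apply Lemma 2 to $x=rv$ for $r=1,\dots,R$, where $R=\lceil2K/c_0\rceil$. For each $t$, the corresponding events $B_t^{(r)}$ are disjoint. Summing over $r$ and $t$ gives

$$
K\ge c_0\sum_{r=1}^R\Pr\{\tau<\infty\mid B^{(r)}\}.
$$

Some term is at most $1/2$, so $\phi(K)\ge\frac12c^Ne^{-R\mathbf p^{\mathsf T}v}$.

For achievability, let $\omega(u)=\max_j(u_j/v_j)-\min_j(u_j/v_j)$. Let $\omega_i(u)$ be the same quantity with $j$ restricted to $a_j\le b_i$. There is $\delta>0$ such that

$$
\max_i(u-Mu)_i\ge\delta\,\omega(u)\qquad\text{for all }u\in\mathbb R^N. \tag{8}
$$

Indeed, both sides are positively homogeneous and unchanged by adding a multiple of $v$. On the compact set $\{u_1=0,\ \omega(u)=1\}$, the vector $u-Mu$ is nonzero and orthogonal to $y$, so it has a positive coordinate.

Now take $x=Rv$ with $R\ge1$, and $u=(x-X)^+$. Call $i$ acceptable if $u_i>0$ and $u_i\ge(Mu)_i+\delta\omega_i(u)$. If $\omega(u)>0$, Eq. (8) supplies an acceptable branch. If $\omega(u)=0$ and $u\neq0$, every branch is acceptable. The failure probability is thus at most $Ce^{-R\mathbf p^{\mathsf T}v}$.

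The $i$-th term of Eq. (6) is at most $e^{x_i}\mathbb E\{e^{-(Mu)_i-\delta\omega_i(u)}\}$. Partition according to the integers $l_j=\lfloor u_j\rfloor\in[0,x_j]$, for $a_j\le b_i$. By Eq. (4), a cell has probability at most $C\prod_je^{-p_j(x_j-l_j)}$, and on it $\omega_i(u)\ge\omega_i(l)-1$. Because $x=Mx$, the term is at most $C\sum_le^{-\delta\omega_i(l)}$. There are $O(R)$ values of $l_i$. For each, the sum over the other coordinates is bounded, since $\omega_i(l)\ge N^{-1}\sum_j|l_j/v_j-l_i/v_i|$. The cost is therefore $O(R)$, and we take $R$ proportional to $K$.

*Part (d).* For connected $G$, this follows from (b), (c), and the monotonicity of $\phi$. In general, the connected components of $G$ occupy consecutive disjoint ranges of slots, and every principal submatrix of $M$ has spectral radius at most one. A rule of cost at most $K$ passes the first range without stopping with probability at least some $\phi_1(K)>0$. This event is independent of the later branches. Conditioned on it, the rule is a rule for the remaining slots with cost at most $K/\phi_1(K)$. Induction on the number of components completes the proof. $\blacksquare$

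### B. Non-Length-Violation Scenario with a Fixed Buffer

We return to the channel in Eq. (2). Given $q_{\rm th}\ge0$, put

$$
n=\lfloor q_{\rm th}/A\rfloor+1,\qquad N=n+L-1. \tag{9}
$$

Slots $1,\dots,n$ involve the branches $1,\dots,N$, with $a_i=\max\{1,i-k\}$ and $b_i=\min\{i,n\}$. Since $N\le n+k$, we obtain

$$
M_{ij}=p\,\mathbb I\{j\le i+k\}. \tag{10}
$$

Distinct branches are adjacent when $|i-j|\le k$, so $G$ is connected if $k\ge1$. Write $Z_N=Z_G(1)$. Separating independent sets according to whether they contain $N$ gives

$$
Z_N=Z_{N-1}-pZ_{N-k-1},\qquad Z_j=1\ \text{ for } j\le0. \tag{11}
$$

Let $\rho_N$ be the spectral radius of the $N\times N$ matrix $(\mathbb I\{j\le i+k\})$, so that $\rho=p\rho_N$. By Lemma 1, $1/\rho_N$ is the smallest positive zero of $Z_N$ as a polynomial in $p$.

The next two lemmas pass between policies and rules.

**Lemma 3.** Let a policy have $P_{\rm avg}\le\bar P$, and put $\eta=nA-q_{\rm th}>0$. For every $\varepsilon'>\varepsilon(q_{\rm th})$, there is an $n$-slot rule with failure probability at most $\varepsilon'$ and

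$$
\mathbb E\{g[t]^{-\alpha};\tau=t\}\le(2^t/\eta)^\alpha(\bar P+1),\qquad 1\le t\le n. \tag{12}
$$

*Proof:* Let $V$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. By stationarity, the fading shifted by $V$ has the original law and is independent of $V$ and the seed. Let $\tau$ be the first $t\le n$ with $s[V+t]\ge2^{-t}\eta$. This is a rule for the shifted fading. Its side information consists of $V$, the seed, and the branches outside the window.

If it fails, then $q[V+n+1]>nA-\eta=q_{\rm th}$. If $\tau=t$, then $P[V+t]\ge2^{-t}\eta/g[V+t]$. Both claims now follow from the definitions of $\varepsilon$ and $P_{\rm avg}$ when $T$ is large. $\blacksquare$

**Lemma 4.** Let $\tau\ge1$ be a nonrandomized, almost surely finite stopping time for the available CSI, with

$$
K(\tau):=\mathbb E\{e^{\alpha A\tau}g[\tau]^{-\alpha}\}<\infty .
$$

- (i) There is a policy with $P_{\rm avg}\le K(\tau)$ and $\Pr\{q[t]>q_{\rm th}\}\le\mathbb E\{(\tau-n)^+\}$ for all $t$ and $q_{\rm th}$, with $n$ as in Eq. (9).
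- (ii) Suppose that $\tau$ depends only on $\xi_1,\xi_2,\dots$. For every $\bar P>P_0$, there are $D<\infty$ and a policy with $P_{\rm avg}\le\bar P$ and $\Pr\{q[t]>q_{\rm th}+D\}\le\mathbb E\{(\tau-n)^+\}$ for all $t$ and $q_{\rm th}$.

*Proof:* (i) Let $\tau_j$ be $\tau$ computed with slot $j$ regarded as slot $1$. Send the packet that arrives in slot $j$ entirely in slot $j+\tau_j-1$. If $r$ packets are sent in slot $t$, the oldest has $\tau_j\ge r$. Hence

$$
e^{\alpha s[t]}g[t]^{-\alpha}\,\mathbb I\{s[t]>0\}\le\sum_{j\le t}e^{\alpha A\tau_j}g[t]^{-\alpha}\,\mathbb I\{\tau_j=t-j+1\}. \tag{13}
$$

The left side bounds $P[t]^\alpha$. By stationarity, the right side has mean at most $K(\tau)$.

If $q[t]>q_{\rm th}$, at least $n$ packets are waiting, so $\tau_{t-r}>r$ for some $r\ge n$. The union bound gives $\sum_{r\ge n}\Pr\{\tau>r\}=\mathbb E\{(\tau-n)^+\}$.

(ii) Choose a bounded $\psi\ge0$ with $\mathbb E\{\psi(g)\}>A$ and $P_\psi:=\mathbb E\{(e^{\psi(g)}-1)^\alpha g^{-\alpha}\}<\bar P$. To obtain it, start from a near-minimizer in the definition of $P_0$. Increase it slightly on a set of positive probability where $\psi$ and $1/g$ are bounded, and then truncate it at a high level.

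Maintain a main queue $q_0$ that is offered the service $\psi(g[t])$. Packet $j$ joins it if $q_0[j]\le H$, and is *diverted* otherwise. The main queue is dominated by the queue that accepts every packet. That queue is stochastically bounded by $\sup_{r\ge0}\sum_{i=1}^r\big(A-\psi(g[-i])\big)$, which is finite by the ergodic theorem. Thus every packet is diverted with probability at most some $\beta(H)$ that tends to zero as $H\to\infty$.

A diverted packet waits $L-1$ slots and is then treated as packet $j+L-1$ in part (i). Its diversion depends on branches up to $j+L-2$. Its transmission time and the gain at that time depend only on later branches, so they are independent of the diversion. Applying Eq. (13) to the diverted packets gives

$$
P_{\rm avg}\le P_\psi+e^{\alpha\sup\psi}\beta(H)K(\tau),
$$

which is at most $\bar P$ for large $H$. The main queue holds at most $H+A$, and at most $L-1$ packets are in their initial wait. The remaining backlog is at most that of part (i). Hence $D=H+LA$ suffices. $\blacksquare$

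**Theorem 2.** Let $k\ge1$, fix $q_{\rm th}\ge0$, and put $N=\lfloor q_{\rm th}/A\rfloor+L$.

- If $p\rho_N>1$, some policy with finite $P_{\rm avg}$ keeps $q[t]\le q_{\rm th}$ for all $t$, almost surely.
- If $p\rho_N=1$, then $-\ln\varepsilon^*(q_{\rm th},\bar P)=\Theta(\bar P)$ as $\bar P\to\infty$.
- If $p\rho_N<1$, then $\varepsilon^*(q_{\rm th},\bar P)=\Theta\big(\bar P^{\,1-1/Z_N}\big)$ as $\bar P\to\infty$.

*Proof:* Lemma 3 gives $\varepsilon^*(q_{\rm th},\bar P)\ge\phi\big(C(\bar P+1)\big)$, so the converses follow from Theorem 1. The first claim follows from Theorem 1(a) and Lemma 4(i).

For the other upper bounds, take the rule of cost at most $K$ constructed in Theorem 1. Fix $\theta>0$ with $e^{\alpha A}\Pr\{\xi_1<\theta\}<1$. If the rule fails, stop instead at the first $t>N$ with $\xi_t\ge\theta$. This extra wait is geometric and independent of the failure. The extended rule therefore satisfies

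$$
K(\tau)\le e^{\alpha An}K+C,\qquad \mathbb E\{(\tau-n)^+\}\le C\Pr\{\text{failure}\}.
$$

Apply Lemma 4(i) with $K$ proportional to $\bar P$. $\blacksquare$

For $k=0$, we have $\rho_N=1$ for every $N$. Theorem 1(a), (d) and Lemmas 3 and 4 then show that Scenario 1 holds exactly when $m>\alpha$, that is, when channel inversion already works. Without lookahead, a larger buffer does not move the threshold.

### C. Tail Distributions of the Queue Length at a Fixed Power

Let $k\ge1$ and

$$
p_c=\frac{k^k}{(k+1)^{k+1}} .
$$

On $[1,\infty)$, the function $(\lambda-1)/\lambda^{k+1}$ increases up to $\lambda=1+1/k$, where it takes its maximum $p_c$. For $p\le p_c$, let $\lambda\in(1,1+1/k]$ be the unique solution of

$$
p\lambda^{k+1}=\lambda-1. \tag{14}
$$

The threshold in the next lemma is classical [11], [13], [14]. We include a proof because we also need the decay rates.

**Lemma 5.** We have $\rho_N<1/p_c$ for all $N$, and $\rho_N\to1/p_c$. Moreover, $Z_N=\Theta(\lambda^{-N})$ if $p<p_c$, and $Z_N=\Theta(N\lambda^{-N})$ if $p=p_c$.

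*Proof:* Let $p\le p_c$ and $\Delta_j=\lambda^jZ_j-\lambda^{j-1}Z_{j-1}$. Then $\Delta_j>0$ for $j\le0$, and Eqs. (11) and (14) give

$$
\Delta_j=(\lambda-1)(\Delta_{j-1}+\dots+\Delta_{j-k}),\qquad j\ge1 .
$$

Thus all $\Delta_j$ and $Z_j$ are positive. As this holds for every $p\le p_c$, we have $\rho_N<1/p_c$. If $p<p_c$, then $k(\lambda-1)<1$ and $\Delta_j$ decays geometrically. If $p=p_c$, each $\Delta_j$ is the average of its $k$ predecessors, so it stays between two positive constants. Summation gives the two rates.

Now let $p>p_c$, and suppose that all $Z_j$ are positive. The ratios $r_j=Z_{j-1}/Z_j$ equal $1$ for $j\le0$ and satisfy $1/r_j=1-pr_{j-1}\cdots r_{j-k}$ for $j\ge1$. They are nondecreasing by induction, and bounded by $1/p$. Their limit $r$ satisfies $p=(r-1)/r^{k+1}\le p_c$, a contradiction. Hence $\rho_N\ge1/p$ for some $N$. The nonnegative matrices defining $\rho_N$ are nested, so $\rho_N$ is nondecreasing, and its limit is $1/p_c$. $\blacksquare$

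**Theorem 3.** Let $k\ge1$. The system belongs to Scenario 1 if and only if $p>p_c$. Moreover, for each fixed $\bar P>P_0$, the following hold.

- If $p>p_c$, some policy with $P_{\rm avg}\le\bar P$ keeps the queue below a deterministic bound at all times, almost surely.
- If $p=p_c$, then $-\ln\varepsilon^*(q_{\rm th},\bar P)=\Theta\big((1+1/k)^{q_{\rm th}/A}/q_{\rm th}\big)$ as $q_{\rm th}\to\infty$.
- If $p<p_c$, then $-\ln\varepsilon^*(q_{\rm th},\bar P)=\Theta\big(\lambda^{q_{\rm th}/A}\big)$ as $q_{\rm th}\to\infty$.

In the last two cases, one policy attains the stated order for all large $q_{\rm th}$ simultaneously.

*Proof:* The characterization of Scenario 1 follows from Theorem 2 and Lemma 5. If $p>p_c$, choose $N\ge L$ with $p\rho_N>1$ and apply Lemma 4(ii) to the rule of Theorem 1(a).

From now on, let $p\le p_c$. Put $\pi_i=Z_{i-1}-Z_i=pZ_{i-k-1}$ for $i\ge1$. These weights are positive, decay geometrically, and satisfy $\pi_1=p$. For every $N$ and $x\in\mathbb R^N$, with $M$ as in Eq. (10),

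$$
\sum_{i=1}^N\pi_i\,(x-Mx)_i=Z_N\,p\sum_{j=1}^Nx_j. \tag{15}
$$

Indeed, the coefficient of $x_j$ on the left is $\pi_j-p(Z_{j-k-1}-Z_N)=pZ_N$. By Lemma 5, it suffices to show that the optimal value of $-\ln\varepsilon$ has order $1/Z_N$. A bounded shift of $N$ does not change this order.

*Converse.* By monotonicity, we may round $q_{\rm th}$ up to a multiple of $A$, so that $\eta=A$. Take a rule from Lemma 3. For $R>0$, define $x$ by $(x-Mx)_i=Ri$. It is positive because $p\rho_N<1$. Every branch active in slot $t$ has index at least $t$, and $\nu_t\le t+k$. Eqs. (5) and (12) therefore give

$$
\Pr\{\tau=t\mid B\}\le(2^tL/A)^\alpha(\bar P+1)\,c^{-t-k}e^{-Rt}.
$$

Fix $R$, independently of $n$, so that the right side sums over $t\ge1$ to at most $1/2$. The rule then fails with probability at least $\frac12\Pr\{B\}$. Letting $\varepsilon'$ decrease to $\varepsilon(q_{\rm th})$ and using Eq. (15), we obtain

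$$
\varepsilon(q_{\rm th})\ge\frac12\,c^N\exp\Big(-\frac R{Z_N}\sum_{i\ge1}i\pi_i\Big).
$$

Since $1/Z_N$ grows geometrically, $-\ln\varepsilon^*=O(1/Z_N)$.

*Achievability.* For $R\ge1$, put $\ell_j=R\lambda^{j+k}$ and $X_j'=\min\{X_j,\ell_j\}$. By Eq. (14),

$$
R+p\sum_{j=1}^{i+k}\ell_j=\ell_i. \tag{16}
$$

Define

$$
\kappa_j=\ln\mathbb E\{e^{pX'_j}\},\qquad \zeta_i=(\alpha A+1)i+\sum_{j=1}^{i+k}\kappa_j .
$$

Eq. (4) gives $0\le\kappa_j\le\ln(1+C\ell_j)$. Hence $\zeta_i\le C(i^2+i\ln R)$, with $C$ independent of $R$. We can therefore fix $R$ so that

$$
pR-\sum_{i\ge1}\pi_i\zeta_i\ge1. \tag{17}
$$

Let $\tau$ be the first slot $i\ge1$ in which

$$
X_i\le R-\zeta_i+p\sum_{j=1}^{i+k}X'_j. \tag{18}
$$

This test uses only the available CSI. Since $g[i]^{-\alpha}\le e^{X_i}$, independence gives

$$
\mathbb E\{e^{\alpha Ai}g[i]^{-\alpha};\tau=i\}\le e^{\alpha Ai+R-\zeta_i}\prod_{j=1}^{i+k}e^{\kappa_j}=e^{R-i}. \tag{19}
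$$

Let $N\ge1$ be arbitrary and suppose that $\tau>N$. For $i\le N$, the right side of Eq. (18) is below $X_i$, and it is also below $\ell_i$ by Eq. (16). It is thus below $X_i'$. Dropping the nonnegative terms with $j>N$ gives $(X'-MX')_i\ge R-\zeta_i$. Eqs. (15) and (17) now imply $p\sum_{j=1}^NX'_j\ge1/Z_N$. By Markov's inequality,

$$
\Pr\{\tau>N\}\le\exp\Big(-\frac1{Z_N}+\sum_{j=1}^N\kappa_j\Big)=\exp\Big(-\frac1{Z_N}+O(N^2)\Big).
$$

In particular, $\tau$ is almost surely finite, and $K(\tau)<\infty$ by Eq. (19). Since $Z_{N+1}\le(1-p)Z_N$, summation gives $\mathbb E\{(\tau-n)^+\}\le\exp\big(-1/(3Z_n)\big)$ for large $n$. Lemma 4(ii) supplies the required policy. $\blacksquare$

Because $\lambda\le2$, a system with $k\ge1$ outside Scenario 1 has $-\ln\varepsilon(q_{\rm th})=O(2^{q_{\rm th}/A})$ under every finite-power policy. For $k=0$ and Rayleigh fading, zero violation is impossible, yet iterated-exponential decay of every order is attainable [6]. No such intermediate case exists in our model once the lookahead is positive.

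**Corollary 1.** Under the usual average power constraint, $\alpha=1$:

- I.i.d. fading with a preview of $d\ge1$ slots belongs to Scenario 1 if and only if $m>d^d/(d+1)^{d+1}$.
- The channel in Eq. (2) with $L\ge2$ and causal knowledge of its branches belongs to Scenario 1 if and only if $m>(1-1/L)^{L-1}$.

*Proof:* Apply Theorem 3 with $(p,k)=(m,d)$ and $(p,k)=(m/L,L-1)$. $\blacksquare$

### D. Non-Length-Violation Scenario in Correlated Rayleigh Fading

We now drop independence. Let $\xi_i=|w_i|^2$, where $(w_i)_{i\in\mathbb Z}$ is a stationary, circularly symmetric complex Gaussian process with unit variance. In slot $t$, the transmitter knows $w_i$ for all $i\le t+k$, including the infinite past.

Let $S$ be the density of the absolutely continuous part of the spectral measure with respect to $d\vartheta/2\pi$. Let $N_0\le\infty$ be the number of points in the support of the spectral measure. The Szegő–Kolmogorov theorem [17, Ch. XII] states that the variance of $w_1$ given $(w_i)_{i\le0}$ equals $\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln S(\vartheta)\,d\vartheta\big)$.

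**Theorem 4.** In this Rayleigh model, let $k\ge0$, $q_{\rm th}\ge0$, and $N=\lfloor q_{\rm th}/A\rfloor+L$. A policy with $\varepsilon(q_{\rm th})=0$ and finite $P_{\rm avg}$ exists if and only if

$$
\alpha<\begin{cases}\rho_N, & \text{if }\int\ln S>-\infty,\\[2pt] \min\{N,N_0\}, & \text{if }\int\ln S=-\infty.\end{cases}
$$

*Proof:* The constructions and bounds in Lemmas 3 and 4(i) use only stationarity, so they remain available.

Suppose first that $\int\ln S>-\infty$. Then $\mathbf w=(w_1,\dots,w_{n+k})$ has a nonsingular covariance, both unconditionally and given $(w_i)_{i\le0}$. Its density is at most a constant times that of an i.i.d. complex Gaussian vector with sufficiently large variance. The latter has $\mu=1$ and $p=1/\alpha$. If $\alpha<\rho_N$, the rule in Eq. (7) therefore has finite cost under the true law as well. It never fails, and Lemma 4(i) gives the policy.

Let instead $\alpha\ge\rho_N$. Given the past, $\mathbf w$ is Gaussian with a fixed covariance and a random mean. Choose an event $F$ of positive probability, determined by the past, on which this mean is bounded. On $F$, the conditional density is at least a positive constant times that of an i.i.d. complex Gaussian vector with sufficiently small variance. Define a law $\mathbb Q$ by conditioning the past on $F$ and drawing $\mathbf w$ independently from this i.i.d. law. Then $\Pr\ge c'\mathbb Q$ for some $c'>0$.

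A policy with finite $P_{\rm avg}$ yields, through Lemma 3, stopping times whose costs are bounded by some $K$ independent of $\varepsilon'$. Under $\mathbb Q$, they are rules in the sense of Section III-A, because the phases and all other variables are independent of $\xi_1,\dots,\xi_N$. Their costs under $\mathbb Q$ are at most $K/c'$. Theorem 1(d) gives $\varepsilon(q_{\rm th})\ge c'\phi(K/c')>0$.

Suppose finally that $\int\ln S=-\infty$. The past then determines the whole future almost surely, so a packet can use the best of its $n$ slots. Put $Y=\min_{t\le n}g[t]^{-\alpha}$. Up to constant factors, $Y$ equals $\big(\sum_{i=1}^N|w_i|^2\big)^{-\alpha}$. The covariance of $(w_1,\dots,w_N)$ is the Gram matrix of $N$ consecutive complex exponentials under the spectral measure, so its rank is $\min\{N,N_0\}$. Hence $\mathbb E\{Y\}<\infty$ exactly when $\alpha<\min\{N,N_0\}$, and in that case Lemma 4(i) applies.

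Otherwise, any stopping time of cost at most $K$ satisfies $K\ge\mathbb E\{\min(Y,H)\}-H\Pr\{\tau=\infty\}$ for every $H>0$. Choosing $H$ with $\mathbb E\{\min(Y,H)\}>K$ bounds its failure probability away from zero. Lemma 3 then gives $\varepsilon(q_{\rm th})>0$. $\blacksquare$

Thus the same thresholds $\rho_N$ hold for every Rayleigh process that is not perfectly predictable. For $L=1$, $d=0$, and $\alpha=1$, the link belongs to Scenario 1 exactly when $\int\ln S=-\infty$ and the spectrum is not a single line.

## IV. Numerical Results

We illustrate the theorems by evaluating Eq. (11). For $k=1$ and $p=1/(4\cos^2\vartheta)$, it gives

$$
Z_N=\frac{\sin\big((N+2)\vartheta\big)}{(2\cos\vartheta)^{N+1}\sin\vartheta},
\qquad\text{so}\qquad
\rho_N=4\cos^2\frac{\pi}{N+2}.
$$

Table I lists $\rho_N$, which acts as the effective number of branches. It equals $N$ while all branches are visible at once, that is, for $N\le k+1$. All growth beyond $k+1$ comes from the sliding of the window.

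**Table I. Effective number of branches $\rho_N$.**

| | $N=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $k=0$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $k=1$ | 1 | 2 | 2.618 | 3 | 3.247 | 3.414 | 4 |
| $k=2$ | 1 | 2 | 3 | 3.732 | 4.303 | 4.732 | 6.75 |
| $k=3$ | 1 | 2 | 3 | 4 | 4.791 | 5.449 | 9.481 |

Consider i.i.d. Rayleigh fading with a one-slot preview. Sending each packet in the better of two slots gives zero violation, but the power has infinite variance. By Theorem 2, the smallest threshold that allows zero violation with finite power variance is $2A$. For a finite third moment it is $4A$. No finite threshold allows a finite fourth moment.

Next consider Nakagami-$0.6$ fading with $L=2$, causal CSI, and $\alpha=1$. Here $p=0.3$, and $Z_2,\dots,Z_6$ equal $0.4$, $0.19$, $0.07$, $0.013$, and $-0.008$. For $q_{\rm th}=0,A,2A,3A$, the optimal violation probability decays polynomially in $\bar P$, with exponents approximately $1.5$, $4.26$, $13.3$, and $75.9$. At $q_{\rm th}=4A$, it is zero at a finite power. With independent slots, causal CSI, and the same marginal law, it is positive for every finite buffer and power.

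## V. Conclusion

We determined when exact channel lookahead allows zero queue length violation probability at finite power, for constant arrivals and branches with power-law densities near zero. The boundary is Shearer's threshold for the interval graph that records when each branch is known and usable. The same independence polynomial gives the high-power exponent for a fixed buffer and the doubly exponential tail for a fixed budget. In stationary Rayleigh fading with a known past, the boundary is unchanged by correlation unless the process is perfectly predictable. Noisy previews, random arrivals, and the leading constants in the tail exponent remain open.
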